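\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\x}{{\bf x}}
\newcommand{\y}{{\bf y}}
\newcommand{\z}{{\bf z}}
\newcommand{\Opt}{\operatorname{OPT}}

\begin{document}
\title{No Take-Backs:\\[0.1cm] The Exact Threshold for Computing Approximate
Equilibria in Participation Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Approximate Equilibria in Participation Games}
\institute{}
\maketitle

\begin{abstract}
In a participation game, payoffs are non-negative and an abstention never benefits
anyone. Liquid democracy is an example. Suppose that each agent has at most $m$ actions
and can secure a $1/R$ fraction of her maximum payoff on her own. For fixed $m\ge2$ and
$R>1$, we prove that $m-(m-1)R^{-1/(m-1)}$ is the exact threshold for computing
multiplicative approximate Nash equilibria. Given access to expected payoffs, a simple
dynamic attains every larger factor in polynomial time, and every smaller factor is
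PPAD-hard. With no bound on $m$, the threshold is $1+\ln R$. The dynamic also has
bicriteria guarantees: in every polymatrix game with non-negative payoffs, it yields an
$O(\log m)$-approximate Nash equilibrium that pays each agent $99\%$ of her payoff in
any given profile.
\end{abstract}

\section{Introduction}
In liquid democracy, a voter may cast her ballot, abstain, or pass the ballot to another
voter, who then has the same three options. Noel, Suzuki and Vetta~\cite{NSV21} showed
that exact equilibria of the resulting game can be very inefficient, but that some
$\epsilon$-Nash equilibrium always attains an $\epsilon$ fraction of the optimal welfare.
Here the approximation is multiplicative: every agent receives at least $1-\epsilon$ times
the payoff of her best response. Their proof commits a little probability to a good
solution and lets a fixed point theorem allocate the rest. They asked whether a polynomial
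time algorithm can do as well.

This argument needs very little from liquid democracy. The committed probability protects
the welfare because, however the remaining probability is used, it does no more harm than
abstention. The same is true whenever agents choose among ways of contributing to public
goods or joint projects. We call games with this property {\em participation games}. In
all of them, a fixed point extends a partial profile to an approximate equilibrium.

How much incentive compatibility is lost if the extension must be found in polynomial time?
We answer this question exactly. The optimal method turns out to be a decentralized one.
A dissatisfied agent moves a little probability from abstention to her current best
response, and she never takes it back.

\subsection{Background}
Strategic delegation has been studied by Bloembergen et al.~\cite{BGL19}, by Brill et
al.~\cite{BCG26}, and by Escoffier et al.~\cite{EGP19}, whose voters may delegate only to
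their neighbours in a social network. The game in~\cite{NSV21} has arbitrary cardinal
utilities and a complete network. For $\epsilon\ge\frac34$, that paper gives a linear time
algorithm for an $\epsilon$-Nash equilibrium with welfare at least $(1-\epsilon)\cdot\Opt$.

Most work on computing equilibria concerns additive error, with payoffs scaled to $[0,1]$.
Rubinstein~\cite{Rub18} proved that a small constant error is PPAD-hard in polymatrix games,
while Deligkas et al.~\cite{DFSS17} attain error $\frac12+\delta$ in polynomial time. Such a
guarantee says nothing about an agent whose best response is worth less than $\frac12$.
Much less is known about multiplicative error. For two players with non-negative payoffs,
Feder et al.~\cite{FNS07} attain a factor of $2$. Daskalakis~\cite{Das13} proved
PPAD-hardness for a well-supported multiplicative notion when payoffs may take both signs.
For general polymatrix games with $m$ actions per agent, we know of no earlier
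multiplicative guarantee other than the factor $m$ given by uniform play.

Our lower bound starts from the {\sc Pure-Circuit} problem of Deligkas, Fearnley, Hollender
and Melissourgos~\cite{DFHM22}. This problem has led to tight bounds for two-action graphical
games~\cite{DFHM23}, for well-supported equilibria of public goods games~\cite{DH24}, and for
generalized circuits~\cite{KM26}. The closest of these results to ours is~\cite{DFHM23},
which implies that every factor below $2$ is hard in graphical games. From that paper we
borrow the use of a group of agents to carry a signal, and of two thresholds to purify it.
At factor $2$ such direct encodings stop working, because an agent can then be satisfied
while playing both truth values. We pass this barrier by nesting copies of the circuit.

The threshold itself has appeared in another setting. The expression
$m-\sum_j b_j/b_{j+1}$ in our analysis governs the competitive ratio of online booking with
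$m$ fare classes, as shown by Ball and Queyranne~\cite{BQ09}. There it reflects ignorance of
the future. Here it limits algorithms that see the entire game.

\subsection{Contributions}
The model is defined in Section~\ref{sec:model}. Briefly, a profile is
{\em $\alpha$-stable} if it is a $(1-\alpha)$-Nash equilibrium, so that nobody can gain more
than a factor $1/\alpha$ by deviating. A {\em seed} of mass $\sigma$ is a profile $\z$ in which
each agent participates with probability at most $\sigma$. The {\em spread} at $\z$ is at most
$R$ if each agent's best response to $\z$ earns at least $1/R$ of her maximum payoff. The
spread of the game is its spread at $\z={\bf 0}$. For $m\ge2$ and $R\ge1$, put
$$K(m,R)\ =\ m-(m-1)\cdot R^{-1/(m-1)}.$$
Our main result, proved in Section~\ref{sec:threshold}, is the following pair of theorems.

\begin{theorem}\label{thm:upper}
Take a participation game with $n$ agents and at most $m$ actions per agent, and a seed $\z$
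of mass $\sigma$ at which the spread is at most $R$. Let $\delta\in(0,1)$ and
$0<\alpha\le(1-\delta)(1-\sigma)/K(m,R)$. If expected payoffs are computable in polynomial
time, then an $\alpha$-stable profile $\x\ge\z$ can be found in time polynomial in the input
size and $1/(\alpha\delta)$. If only the payoffs of pure profiles are so computable, then it
can be found with high probability, in time that is also polynomial in $R$.
\end{theorem}

\begin{theorem}\label{thm:lower}
Fix $m\ge2$, $R>1$, $\sigma\in[0,1)$ and $\alpha$ with
$(1-\sigma)/K(m,R)<\alpha\le1-\sigma$. Given a participation game of spread at most $R$ and a
seed $\z$ of mass $\sigma$, it is PPAD-hard to find an $\alpha$-stable profile $\x\ge\z$. This
holds for games whose expected payoffs are computable in polynomial time, with $m$ actions
per agent if $\sigma=0$ and $m+1$ actions per agent otherwise.
\end{theorem}

We have $K(m,R)\le1+\ln R$, and $K(m,R)\to1+\ln R$ as $m\to\infty$. Hence:

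\begin{corollary}
Fix $R>1$, and consider participation games of spread at most $R$ whose expected payoffs are
computable in polynomial time. For constant $\alpha\in(0,1]$, an $\alpha$-stable profile can
be found in polynomial time if $\alpha<1/(1+\ln R)$, and is PPAD-hard to find if
$\alpha>1/(1+\ln R)$.
\end{corollary}

A fixed point extends any seed of mass $\sigma$ to a $(1-\sigma)$-stable profile. So, for every
$\sigma$, the price of replacing the fixed point by an efficient algorithm is a factor
$1+\ln R$.

Section~\ref{sec:ext} contains applications. A well chosen seed reduces the spread, and this
lets us treat standard classes of games that have no abstention and no bound on the spread.
A game is {\em $r$-local} if each agent's payoff is a sum of explicitly given non-negative
tables, each depending on her own action and on those of at most $r$ others. Polymatrix
games with non-negative entries are the case $r=1$.

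\begin{theorem}\label{thm:local}
Given an $r$-local game with at most $m$ actions per agent, a mixed profile $\x^*$ and
$\delta\in(0,1)$, one can find, in time polynomial in the input size and $1/\delta$, an
$\alpha$-stable profile with
$$\frac1\alpha\ =\ O\Big(\frac{r^2}{\delta}\log\frac{mr}{\delta}\Big)$$
in which every agent receives at least $1-\delta$ times her payoff in $\x^*$.
\end{theorem}

We also obtain bicriteria guarantees for liquid democracy on any social network, provided
that each voter has positive utility for voting herself. On the complete network, the game
has enough extra structure to remove all dependence on the spread.

\begin{theorem}\label{thm:liquid}
In the liquid democracy game of~\cite{NSV21}, an $\epsilon$-Nash equilibrium can be found in
polynomial time if $\frac{3-\sqrt5}{2}\le\epsilon<1$. Finding one is PPAD-hard if
$0<\epsilon\le\frac1{16}$.
\end{theorem}

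Here $\frac{3-\sqrt5}{2}<0.382$. The second statement gives a negative answer to the question
of~\cite{NSV21}, unless every problem in PPAD can be solved in polynomial time.

Three limitations should be noted. The hard games of Theorem~\ref{thm:lower} are neither
polymatrix games nor liquid democracy games, and we do not determine the threshold for these
subclasses. The payoff guarantee in Theorem~\ref{thm:local} is relative to a profile supplied
as input. Finally, the algorithm of Theorem~\ref{thm:liquid} has no welfare guarantee. We
obtain a constant fraction of the optimal welfare in that game at $\epsilon=0.69$.

\section{A Model of Participation}\label{sec:model}

\subsection{Participation Games}
There are $n$ agents. Agent $i$ either selects an action from a set $A_i$, where
$1\le|A_i|\le m$, or abstains. Abstention is not counted as an action. At a pure profile $s$
she receives a payoff $f_i(s)\ge0$, and we write $M_i=\max_s f_i(s)$. The game is a
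{\em participation game} if:
\begin{enumerate}
\item[(i)] an agent who abstains receives zero, and
\item[(ii)] when an agent switches from abstention to any action, no payoff decreases.
\end{enumerate}
Nothing is assumed about a switch from one action to another. Numerical inputs and parameters
are rational throughout.

In the {\em liquid democracy game}, the actions of agent $i$ are to vote and to delegate to
some $j\ne i$. On a social network, $j$ must be one of her out-neighbours. Her ballot follows
the chain of delegations. If it reaches an agent $g$ who votes, then $g$ is her {\em guru} and
she receives $u_{ig}\in[0,1]$. If it reaches an abstainer or enters a cycle, she receives zero.
An agent who stops abstaining affects only the ballots that previously ended with her, and
these were worth zero. So this is a participation game. We write $\Opt$ for the maximum total
payoff.

\subsection{Mixed Strategies and Seeds}
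A mixed strategy for $i$ is a non-negative vector $\x_i=(x_{ia})_{a\in A_i}$ of {\em mass}
$|\x_i|=\sum_a x_{ia}\le1$. She abstains with the remaining probability, and the agents
randomize independently. Let $V_i(a,\x)$ be her expected payoff from action $a$ when the others
follow $\x$, and let
$$U_i(\x)=\sum_{a\in A_i}x_{ia}\cdot V_i(a,\x),\qquad B_i(\x)=\max_{a\in A_i}V_i(a,\x).$$
The profile $\x$ is $\alpha$-stable if $U_i(\x)\ge\alpha\cdot B_i(\x)$ for all $i$. The spread at
$\z$ is at most $R$ if $M_i\le R\cdot B_i(\z)$ for all $i$. Inequalities between profiles are
coordinatewise.

\begin{lemma}\label{lem:mono}
In a participation game, if $\x\ge\z$ then $V_i(a,\x)\ge V_i(a,\z)$ for all $i$ and $a$. Hence
$U_i(\x)\ge U_i(\z)$ and $B_i(\x)\ge B_i(\z)$.
\end{lemma}
\begin{proof}
Raise the coordinates one at a time. Raising $z_{jb}$ moves probability from the abstention of
$j$ to her action $b$. By (ii), no expected payoff decreases. \qed
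\end{proof}

Thus any profile $\x\ge\z$ pays each agent at least what the seed pays her. This is the welfare
half of our bicriteria guarantees.

The fixed point argument of~\cite{NSV21} supplies the other half. Given a seed $\z$ of mass
$\sigma$, consider the finite game in which agent $i$ plays $\z_i$ and chooses one action to
receive her remaining probability $1-|\z_i|$. A mixed Nash equilibrium of this game is a profile
$\x\ge\z$. Since $i$ could give her remaining probability to a best response,
$U_i(\x)\ge(1-\sigma)\cdot B_i(\x)$. In particular, the profiles sought in
Theorem~\ref{thm:lower} exist.

\section{The Threshold for Approximate Equilibria}\label{sec:threshold}

We first present the dynamic and bound the probability that it spends. We then build a game in
which any algorithm must spend essentially as much, or else solve a PPAD-complete problem.

\subsection{An Irrevocable Dynamic}
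Take the parameters of Theorem~\ref{thm:upper} and set $\eta=\alpha\delta/8$. To allow for
sampling, we assume only that each agent has estimates $\tilde V_i(a)$ at the current profile
$\x$ with
\begin{equation}\label{eq:est}
|\tilde V_i(a)-V_i(a,\x)|\ \le\ \eta\cdot B_i(\x)\qquad\text{for all }a\in A_i.
\end{equation}
Call agent $i$ {\em dissatisfied} if
$$\sum_a x_{ia}\cdot\tilde V_i(a)\ <\ (\alpha+2\eta)\cdot\max_a\tilde V_i(a).$$

\medskip\noindent{\bf The dynamic.} Start at $\x=\z$. While there is a dissatisfied agent, choose
any such agent $i$ and increase $x_{ia}$ by $\eta$, where $a$ maximizes $\tilde V_i(a)$.
\medskip

Since $\alpha\le1-\delta$, we have $\alpha+2\eta\le1$. So by~\eqref{eq:est}, an agent who is not
dissatisfied has
\begin{equation}\label{eq:stop}
U_i(\x)\ \ge\ \big((\alpha+2\eta)(1-\eta)-\eta\big)\cdot B_i(\x)\ \ge\ \alpha\cdot B_i(\x).
\end{equation}
Similarly, just before agent $i$ increases $x_{ia}$,
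\begin{equation}\label{eq:step}
U_i(\x)<(\alpha+4\eta)\cdot B_i(\x)\qquad\text{and}\qquad V_i(a,\x)\ge(1-2\eta)\cdot B_i(\x).
\end{equation}
The only danger is that an agent runs out of probability. The next lemma excludes this. The
point is that her earlier investments never lose value, so she needs to keep investing only if
her best response keeps improving.

\begin{lemma}\label{lem:mass}
No agent ever adds more than $1-\sigma$ to her mass.
\end{lemma}
\begin{proof}
We use induction on the number of steps, so all earlier profiles are feasible. Suppose that $i$
has just moved. List the actions she has increased so far as $a_1,\dots,a_\ell$, in the order of
their {\em last} increases. Let $y_j$ be the total amount she has added to $a_j$, and let $b_j$
be the value of $B_i$ just before the last increase of $a_j$. By~\eqref{eq:step},
Lemma~\ref{lem:mono} and the bound on the spread,
$$0<b_1\le b_2\le\dots\le b_\ell\le M_i\le R\cdot b_1.$$

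Put $S_j=\sum_{h\le j}y_hb_h$. Just before the last increase of $a_j$, the actions
$a_1,\dots,a_{j-1}$ have received their full amounts and $a_j$ has received $y_j-\eta$. At that
moment each $a_h$ with $h\le j$ is worth at least $(1-2\eta)b_h$, by~\eqref{eq:step} and
Lemma~\ref{lem:mono}. Therefore $(1-2\eta)(S_j-\eta b_j)<(\alpha+4\eta)b_j$, and so
$$\frac{S_j}{b_j}\ \le\ \frac{\alpha+5\eta}{1-2\eta}\ \le\
\alpha\cdot\frac{1+5\delta/8}{1-\delta/4}\ \le\ \frac{\alpha}{1-\delta}.$$
Summation by parts now gives
$$\sum_{j=1}^{\ell}y_j\ =\ \frac{S_\ell}{b_\ell}+\sum_{j<\ell}\frac{S_j}{b_j}
\Big(1-\frac{b_j}{b_{j+1}}\Big)\ \le\
\frac{\alpha}{1-\delta}\cdot\Big(1+\sum_{j<\ell}\Big(1-\frac{b_j}{b_{j+1}}\Big)\Big).$$
Pad the list of ratios $b_j/b_{j+1}$ with ones until it has $m-1$ entries. This does not change
the last sum. The product of the entries is $b_1/b_\ell\ge1/R$, so by the AM--GM inequality they
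add up to at least $(m-1)R^{-1/(m-1)}$. Hence
$\sum_jy_j\le\frac{\alpha}{1-\delta}\cdot K(m,R)\le1-\sigma$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:upper}]
By Lemma~\ref{lem:mass} the profile remains feasible, and the dynamic stops within $n/\eta$ steps.
The final profile satisfies $\x\ge\z$, and it is $\alpha$-stable by~\eqref{eq:stop}. Each
coordinate is a coordinate of $\z$ plus a multiple of $\eta$, so it has polynomial bit length.

If expected payoffs are computable, take $\tilde V_i(a)=V_i(a,\x)$. Otherwise, average the payoff
of $a$ over $T$ independent samples from $\x$. The samples lie in $[0,M_i]$ and
$B_i(\x)\ge M_i/R$. By Hoeffding's inequality, an estimate violates~\eqref{eq:est} with
probability at most $2\exp(-2T\eta^2/R^2)$. At most $nm(n/\eta+1)$ estimates are needed, so a
polynomial $T$ suffices. \qed
\end{proof}

Notice that the agents may move in any order, and that each needs to know only the current
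values of her own actions.

\subsection{Inverting Circuits}
We turn to the lower bound. An instance of {\sc Pure-Circuit} consists of nodes and gates. Each
gate involves three distinct nodes, and each node is the output of exactly one gate. A solution
gives each node a value in $\{0,1,\bot\}$, subject to the following rules.
\begin{itemize}
\item A {\sc nor} gate has two inputs and one output. If both inputs are $0$, the output is $1$.
If either input is $1$, the output is $0$.
\item A {\sc purify} gate has one input and two outputs. At least one output is in $\{0,1\}$. If
the input is in $\{0,1\}$, both outputs equal it.
\end{itemize}

\begin{theorem}[\cite{DFHM22}]\label{thm:pc}
{\sc Pure-Circuit} is PPAD-complete.
\end{theorem}

It is convenient to have just one kind of gate. Fix $\alpha$ and $\mu>0$. An {\em inverting
circuit} has a node set $[N]=\{1,\dots,N\}$. Each node $v$ has a set $I(v)$ of one or two inputs,
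with $v\notin I(v)$, and a threshold $\theta_v\in\{\alpha-4\mu,\alpha-2\mu\}$. A solution is a
real vector $(p_v)$ such that, for every $v$,
\begin{align}
\max_{u\in I(v)}p_u\le\theta_v-\mu\quad&\Longrightarrow\quad p_v\ge\alpha-\mu,\tag{A}\\
\max_{u\in I(v)}p_u\ge\theta_v+\mu\quad&\Longrightarrow\quad p_v\le\alpha-5\mu.\tag{B}
\end{align}

\begin{lemma}\label{lem:inv}
It is PPAD-hard to solve an inverting circuit.
\end{lemma}
\begin{proof}
We reduce from {\sc Pure-Circuit}. Read $p_v\le\alpha-5\mu$ as $0$, read $p_v\ge\alpha-\mu$ as
$1$, and read anything else as $\bot$. With either threshold, a node with two inputs obeys the
{\sc nor} rule, and a node with one input negates a value in $\{0,1\}$.

For a {\sc purify} gate with input $u$ and outputs $v$ and $w$, add a node $u'$ with
$I(u')=\{u\}$. Set $I(v)=I(w)=\{u'\}$, $\theta_v=\alpha-4\mu$ and $\theta_w=\alpha-2\mu$. A value
in $\{0,1\}$ at $u$ is negated twice, so it is copied to both outputs. Moreover, if
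$p_{u'}\ge\alpha-3\mu$ then $v$ has value $0$, and otherwise $w$ has value $1$. \qed
\end{proof}

\subsection{A Tight Example}
Think of $p_v$ as probability that certain agents place on certain actions. Rule (A) is easy to
enforce: we make those actions the only rewarding ones. Rule (B) is the difficulty. When
$\alpha$ is small, an agent has plenty of spare probability and may put it anywhere.

We will therefore allow (B) to fail. However, each node will contain a fresh copy of the whole
circuit, played for higher stakes, which is switched on when the node has a high input. If (B)
fails at the node, then {\em every} team of agents in the inner copy has spent probability on
low stakes. If (B) also fails in the inner copy, we descend again. Eventually some team has
spent more than it has.

Take the parameters of Theorem~\ref{thm:lower} and put $k=m-1$. Since
$K(m,R)=1+k(1-R^{-1/k})$ and $\alpha\cdot K(m,R)>1-\sigma$, there are rational constants
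$\gamma\in(1,R^{1/k}]$ and $\mu>0$ with
\begin{equation}\label{eq:gap}
(\alpha-5\mu)\cdot\big(1+k(1-1/\gamma)\big)\ >\ 1-\sigma.
\end{equation}
Take an inverting circuit on $N$ nodes for these values of $\alpha$ and $\mu$. Put
$\xi=\mu/(2R)$, and choose an integer $q=O(\log N)$ with $2kN^k\exp(-2q\mu^2)\le\xi$.

\medskip\noindent$\bullet$ {\em Agents.} For each word $w=w_1\cdots w_k\in[N]^k$ there is a
{\em team} of $q$ agents. For a word $\pi$ of length at most $k$, the {\em block} $\pi$ is the
set of teams whose words begin with $\pi$.

\smallskip\noindent$\bullet$ {\em Actions.} Every agent has the $m$ actions $0,1,\dots,k$. If
$\sigma>0$, she also has a dummy action that pays zero, and the seed $\z$ puts probability
$\sigma$ on it. If $\sigma=0$ then $\z={\bf 0}$.

\smallskip\noindent$\bullet$ {\em Scores.} Fix a pure profile and $t\in\{0,\dots,k\}$. The
{\em $t$-score} of an agent is $\gamma^{a-t}$ if she plays an action $a\in\{0,\dots,t\}$, and is
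zero otherwise. The $t$-score of a team is the average over its members.

\smallskip\noindent$\bullet$ {\em Doors.} Each team $w$ has $k$ doors, numbered
$t=0,\dots,k-1$. Write $\pi=w_1\cdots w_t$ and $v=w_{t+1}$. Door $t$ is {\em open} if, for some
$u\in I(v)$, every team in the block $\pi u$ has $t$-score at least $\theta_v$.

\smallskip\noindent$\bullet$ {\em Payoffs.} Action $a\in\{0,\dots,k\}$ pays $\gamma^a$ if the
doors $0,\dots,a-1$ of the agent's team are all open. Otherwise it pays zero, as does abstention.

\begin{lemma}\label{lem:game}
This is a participation game of spread at most $R$. It has polynomially many agents, and its
expected payoffs are computable in polynomial time.
\end{lemma}
\begin{proof}
An agent who stops abstaining lowers no score, and so closes no door. Action $0$ always pays $1$,
and no payoff exceeds $\gamma^k\le R$. There are $qN^k$ agents, and $k$ is a constant.

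Since $v\notin I(v)$, door $t$ of team $w$ depends only on teams whose words first differ from $w$
in position $t+1$. Hence the doors of $w$ are independent of each other and of the team $w$
itself. The probability that a given team has $t$-score at least a given threshold can be found
by dynamic programming over the numbers of its members playing each action, with at most
$(q+1)^{k+1}$ states. Distinct teams are independent. So these probabilities determine the
probability that each door is open, and hence every $V_i(a,\x)$. \qed
\end{proof}

Now let $\x\ge\z$ be an $\alpha$-stable profile. Let $p_t(w)$ be the expected $t$-score of team
$w$. For a word $\pi$ of length $t<k$ and a node $v$, define
$$p(\pi v)\ =\ \min\{p_t(w)\ :\ w\text{ is in the block }\pi v\}.$$
We will show that $(p(\pi v))_{v\in[N]}$ solves the circuit for some $\pi$.

Let $\mathcal G$ be the event that, for all $t<k$, the $t$-score of every team differs from its
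expectation by less than $\mu$. Scores lie in $[0,1]$, so Hoeffding's inequality and the choice
of $q$ give $\mathbb P(\mathcal G)\ge1-\xi$. Take a word $\pi$ of length $t<k$ and a team in the
block $\pi v$. Directly from the definitions, its door $t$ is
\begin{align}
\text{open on }\mathcal G\quad&\text{if}\quad\max_{u\in I(v)}p(\pi u)\ge\theta_v+\mu,
\label{eq:open}\\
\text{closed on }\mathcal G\quad&\text{if}\quad\max_{u\in I(v)}p(\pi u)\le\theta_v-\mu.
\label{eq:closed}
\end{align}
The following lemma is the only place where stability is used.

\begin{lemma}\label{lem:force}
Suppose that the doors $0,\dots,t-1$ of team $w$ are open on $\mathcal G$, and that either $t=k$
or door $t$ is closed on $\mathcal G$. Then $p_t(w)\ge\alpha-\mu$.
\end{lemma}
\begin{proof}
Take an agent $i$ in the team. Action $t$ is worth at least $(1-\xi)\gamma^t$ to her. An action
$a\le t$ is worth at most $\gamma^a$, and every other action is worth at most $\xi R$. By
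stability,
$$\sum_{a\le t}x_{ia}\gamma^a+\xi R\ \ge\ U_i(\x)\ \ge\ \alpha(1-\xi)\gamma^t.$$
Dividing by $\gamma^t\ge1$, her expected $t$-score is at least
$\alpha-\xi-\xi R\ge\alpha-\mu$. Now average over the team. \qed
\end{proof}

We define {\em wasteful} words recursively. The empty word is wasteful. If $\pi$ is wasteful and
has length less than $k$, then $\pi v$ is wasteful when rule (B) fails at $v$ for the vector
$(p(\pi u))_{u\in[N]}$, that is, when
$$\max_{u\in I(v)}p(\pi u)\ge\theta_v+\mu\qquad\text{and}\qquad p(\pi v)>\alpha-5\mu.$$
No other words are wasteful. Let $w$ be a team in a block whose word is wasteful and has length
$t$. By~\eqref{eq:open} and induction,
\begin{equation}\label{eq:waste}
\text{for all }j<t,\quad\text{door }j\text{ of }w\text{ is open on }\mathcal G
\quad\text{and}\quad p_j(w)>\alpha-5\mu.
\end{equation}

\begin{lemma}\label{lem:depth}
No word of length $k$ is wasteful.
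\end{lemma}
\begin{proof}
Suppose that $w\in[N]^k$ is wasteful. By~\eqref{eq:waste} and Lemma~\ref{lem:force}, we have
$p_t(w)\ge\alpha-5\mu$ for all $t=0,\dots,k$. Let $\bar x_a$ be the average probability that the
members of team $w$ place on action $a$. Since $p_t(w)=\sum_{a\le t}\gamma^{a-t}\bar x_a$, we
have $\bar x_0=p_0(w)$ and $\bar x_t=p_t(w)-p_{t-1}(w)/\gamma$ for $t\ge1$. Thus
$$\sum_{t=0}^k\bar x_t\ =\ p_k(w)+\Big(1-\frac1\gamma\Big)\sum_{t<k}p_t(w)\ >\ 1-\sigma,$$
by~\eqref{eq:gap}. But $\x\ge\z$, so each agent has at most $1-\sigma$ available for the actions
$0,\dots,k$. This is a contradiction. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:lower}]
Given $\x$, compute all the numbers $p(\pi v)$. Start from the empty word, and append letters for
as long as the word can be kept wasteful. By Lemma~\ref{lem:depth}, this stops at a wasteful word
$\pi$ of some length $t<k$. Put $p_v=p(\pi v)$.

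Rule (B) holds at every node $v$, as otherwise $\pi v$ would be wasteful. For rule (A), suppose
that $\max_{u\in I(v)}p_u\le\theta_v-\mu$, and take any team $w$ in the block $\pi v$. On
$\mathcal G$, its doors $0,\dots,t-1$ are open by~\eqref{eq:waste} and its door $t$ is closed
by~\eqref{eq:closed}. Lemma~\ref{lem:force} gives $p_t(w)\ge\alpha-\mu$. Hence
$p_v\ge\alpha-\mu$.

So we have solved the inverting circuit in polynomial time from $\x$. The theorem follows from
Lemmas~\ref{lem:inv} and~\ref{lem:game}. \qed
\end{proof}

\section{Extensions and Applications}\label{sec:ext}

\subsection{Polymatrix Games}
In an $r$-local game nobody may abstain, and payoffs may differ by arbitrary factors. We deal with
the first point by using a seed of mass close to one, and with the second by mixing a little
uniform play into the seed.

\begin{proof}[of Theorem~\ref{thm:local}]
Allow abstention, and let a table contribute zero whenever one of the agents it involves abstains.
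The tables are non-negative, so this is a participation game. Each $V_i(a,\cdot)$ is an explicit
polynomial of degree at most $r$ with non-negative coefficients.

Put $\rho=\delta/(2r+2)$ and define a seed of mass $1-\rho$ by
$$z_{ia}\ =\ (1-2\rho)\cdot x^*_{ia}+\frac{\rho}{|A_i|}.$$
Every coordinate of $\z$ is at least $\rho/m$. Take a pure profile that pays $M_i$ to agent $i$,
and let $a$ be her action in it. Each table entry used by that profile appears in $V_i(a,\z)$ with
coefficient at least $(\rho/m)^r$. So the spread at $\z$ is at most $(m/\rho)^r$.
Theorem~\ref{thm:upper}, applied with accuracy $\frac12$, gives a $\beta$-stable profile
$\y\ge\z$ with
$$\beta\ \ge\ \frac{\rho}{4\,(1+r\ln(m/\rho))}.$$

Remove the abstentions by setting $\x_i=\y_i/|\y_i|$. Then $\y\le\x\le\y/(1-\rho)$, and so
$$U_i(\x)\ \ge\ U_i(\y)\ \ge\ \beta\cdot B_i(\y)\ \ge\ \beta(1-\rho)^r\cdot B_i(\x)\ \ge\
\frac\beta2\cdot B_i(\x).$$
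Finally, $U_i$ has degree at most $r+1$ and $\x\ge(1-2\rho)\x^*$. Therefore
$U_i(\x)\ge(1-2\rho)^{r+1}U_i(\x^*)\ge(1-\delta)\cdot U_i(\x^*)$. \qed
\end{proof}

Two consequences are worth recording.

\smallskip\noindent$\bullet$ {\em Sparse games.} Suppose that each agent in a polymatrix game
affects at most $\Delta$ others. A pure profile that pays $M_i$ is easy to find for each $i$.
In the seed of agent $j$, replace uniform play by the average of her actions in these profiles,
taken over the agents $i$ whom she affects (if there are any). The spread is then at most
$\Delta/\rho$. So, for constant $\delta$, the factor is $O(\log\min\{m,\Delta+1\})$.

\smallskip\noindent$\bullet$ {\em Bayesian games.} Take an explicitly given Bayesian game with
$r+1$ players, non-negative payoffs and an arbitrary prior. Treating each type as an agent gives
an $r$-local game. So Theorem~\ref{thm:local} applies, and both guarantees hold for every type
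separately.

\subsection{Liquid Democracy}
We return to the game from which we began. The payoffs of a pure profile are found by following
chains of delegations, so the randomized form of Theorem~\ref{thm:upper} applies on any network.

\begin{corollary}\label{cor:network}
Take a liquid democracy game on any social network, with $u_{ij}\le R\cdot u_{ii}$ for all $i$ and
$j$. Let $\x^*$ be a given pure profile in which each ballot that reaches a guru is delegated at
most $h$ times. In randomized time polynomial in the input size and $R$, one can find an
$\alpha$-stable profile with $1/\alpha=O((h+1)(1+\ln R))$ that pays every agent at least $1/e$
times her payoff in $\x^*$.
\end{corollary}
\begin{proof}
Voting pays $u_{ii}$, so the spread is at most $R$. We may assume that $h<n$. Apply
Theorem~\ref{thm:upper} to $\z=\sigma\x^*$ with $\sigma=1-\frac1{h+2}$. A chain of $\x^*$ that
ends at a guru involves at most $h+1$ agents, so it occurs under $\z$ with probability at least
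$\sigma^{h+1}\ge1/e$. Now use Lemma~\ref{lem:mono}. \qed
\end{proof}

The linear dependence on $h$ is necessary even for existence, once $R>e$. Let an agent have
utility $1/R$ for herself, utility $1$ for a guru at the far end of a path, and utility zero for
the $h-1$ intermediaries. If each intermediary values only her own vote, then in an
$\alpha$-stable profile she passes on ballots with probability at most $1-\alpha$. The first agent
then receives at most $\max\{1/R,(1-\alpha)^{h-1}\}$.

On the complete network no assumption on the utilities is needed. Let $\z$ be the seed in which
everyone votes with probability $\frac13$; compare the narcissistic voters of~\cite{NSV21}. Then
$B_i(\z)\ge M_i/3$. Since $\frac23/(1+\ln3)>0.31$, Theorem~\ref{thm:upper} finds a $0.69$-Nash
equilibrium in randomized polynomial time. It pays each agent at least $0.31\cdot M_i/3$, so its
welfare is at least $\Opt/10$.

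For stability alone we can do better, by choosing some agents who never vote. The idea of passing
to an acyclic set that dominates the other vertices comes from the proof of the
Chv\'atal--Lov\'asz theorem on semi-kernels~\cite{CL74}.

\begin{lemma}\label{lem:golden}
On the complete network, an $\epsilon$-Nash equilibrium can be found in polynomial time whenever
$\frac{3-\sqrt5}2\le\epsilon<1$. In this equilibrium every ballot reaches a guru with probability
one.
\end{lemma}
\begin{proof}
Put $\alpha=1-\epsilon$, so that $\alpha^2\le\epsilon$. Draw an arc from $i$ to $j$ if
$\alpha u_{ij}>u_{ii}$. Greedily find a maximal set $C$ of agents that induces no directed cycle,
and order $C$ so that its arcs point to earlier members. By maximality, every agent outside $C$
has an arc into $C$.

Process $C$ in order. Agent $i$ votes with probability $\epsilon$. She gives her remaining
probability $\alpha$ to the best option among voting and delegating to an earlier member of $C$.
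Let $v_i\ge u_{ii}$ be the value of that option. Earlier members delegate only among themselves,
so the distributions of their gurus are already known and $v_i$ is easy to compute. Afterwards,
each agent $i\notin C$ delegates with probability one to her best delegate in $C$, whose value to
her we also call $v_i$. Nobody abstains and no cycle can form.

Take $i\in C$ and suppose that she delegates. Condition on the choices of all agents who are not
earlier members of $C$. If her ballot reaches an earlier member, its expected value is at most
$v_i$. Otherwise it enters a cycle, or it is cast by a later member $j$ of $C$. In the last case
there is no arc from $i$ to $j$, so $u_{ij}\le u_{ii}/\alpha$. Hence
$B_i\le\max\{v_i,u_{ii}/\alpha\}$, and
$$U_i\ =\ \epsilon u_{ii}+\alpha v_i\ \ge\ \max\{\alpha v_i,u_{ii}\}\ \ge\ \alpha B_i.$$

Now take $i\notin C$. Only members of $C$ vote, so the same conditioning gives
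$B_i=\max\{v_i,u_{ii}\}$. She has an arc to some $j\in C$, who votes with probability at least
$\epsilon$. Thus $U_i=v_i\ge\epsilon u_{ij}\ge\epsilon u_{ii}/\alpha\ge\alpha u_{ii}$, and again
$U_i\ge\alpha B_i$. \qed
\end{proof}

The next lemma completes the proof of Theorem~\ref{thm:liquid}. As in reductions for public goods
games on directed graphs~\cite{PP23,DH24}, free riding provides the negation.

\begin{lemma}
On the complete network, it is PPAD-hard to find a $\frac1{16}$-Nash equilibrium.
\end{lemma}
\begin{proof}
We reduce from {\sc Pure-Circuit}. Each agent has a {\em self-value} $a=u_{ii}$. She has utility
$1$ for one or two {\em trusted} agents, and utility zero for everyone else. Take an
$\epsilon$-Nash equilibrium with $\epsilon=\frac1{16}$. Let $p$ be the probability that a given
agent votes, and let $D$ be the value of her best delegation. Then $D$ lies between the maximum
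and the sum of the voting probabilities of her trusted agents. Moreover,
$pa+(1-p)D\ge(1-\epsilon)\max\{a,D\}$. So, for any $t>1$,
\begin{equation}\label{eq:not}
D\ge ta\ \Longrightarrow\ p\le\frac{\epsilon t}{t-1},\qquad\quad
D\le\frac at\ \Longrightarrow\ p\ge1-\frac{\epsilon t}{t-1}.
\end{equation}
Read $p\le\frac18$ as $0$, read $p\ge\frac78$ as $1$, and read anything else as $\bot$.

An {\em inverter} is an agent with self-value $\frac38$ and one trusted agent.
By~\eqref{eq:not} with $t=2$, she has value $1$ if that agent votes with probability at most
$\frac3{16}$, and value $0$ if that agent votes with probability at least $\frac34$.

An {\em $a$-relay} consists of an agent with self-value $a$ who trusts the inputs, and an inverter
who trusts her. The inverter is the output. Apply~\eqref{eq:not} to the first agent with
$t=\frac32$. The output is $0$ if the voting probabilities of the inputs sum to at most
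$\frac{2a}3$, and it is $1$ if one of them is at least $\frac{3a}2$.

Each node of the circuit is represented by an agent. A {\sc nor} gate is a $\frac12$-relay on its
two inputs, followed by an inverter. A {\sc purify} gate is a $\frac12$-relay and a
$\frac3{16}$-relay on the same input. Both relays copy a value in $\{0,1\}$. Furthermore, the
first outputs $0$ if the input is at most $\frac13$, and the second outputs $1$ if the input is
at least $\frac9{32}$. One of these cases always occurs, so all gates are satisfied.
Theorem~\ref{thm:pc} now gives the result. \qed
\end{proof}

Two questions remain open. The first is whether the logarithm in Theorem~\ref{thm:local} is needed
for polymatrix games. By Theorem~\ref{thm:lower}, an algorithm that removes it must exploit more
than monotonicity and the spread, unless PPAD is tractable. The second is to locate the threshold
for the liquid democracy game between $\frac1{16}$ and $\frac{3-\sqrt5}2$, and to decide whether it
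moves when a constant fraction of the optimal welfare is also required.

\begin{thebibliography}{99}

\bibitem{BQ09} Ball, M.O., Queyranne, M.: Toward robust revenue management: competitive analysis
of online booking. Operations Research 57(4) (2009)

\bibitem{BGL19} Bloembergen, D., Grossi, D., Lackner, M.: On rational delegations in liquid
democracy. In: AAAI (2019). arXiv:1802.08020

\bibitem{BCG26} Brill, M., Colley, R., George, A.-M., Lisowski, G., Papasotiropoulos, G.,
Schmidt-Kraepelin, U.: Cycles in liquid democracy: a game-theoretic justification.
arXiv:2607.12610

\bibitem{CL74} Chv\'atal, V., Lov\'asz, L.: Every directed graph has a semi-kernel. In: Hypergraph
Seminar, Lecture Notes in Mathematics 411. Springer (1974)

\bibitem{Das13} Daskalakis, C.: On the complexity of approximating a Nash equilibrium. ACM
Transactions on Algorithms 9(3) (2013)

\bibitem{DFHM22} Deligkas, A., Fearnley, J., Hollender, A., Melissourgos, T.: Pure-Circuit: tight
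inapproximability for PPAD. arXiv:2209.15149. Preliminary version in FOCS (2022)

\bibitem{DFHM23} Deligkas, A., Fearnley, J., Hollender, A., Melissourgos, T.: Tight
inapproximability for graphical games. In: AAAI (2023). arXiv:2209.15151

\bibitem{DFSS17} Deligkas, A., Fearnley, J., Savani, R., Spirakis, P.: Computing approximate Nash
equilibria in polymatrix games. Algorithmica 77(2) (2017). arXiv:1409.3741

\bibitem{DH24} Do Dinh, J., Hollender, A.: Tight inapproximability of Nash equilibria in public
goods games. arXiv:2402.14198

\bibitem{EGP19} Escoffier, B., Gilbert, H., Pass-Lanneau, A.: The convergence of iterative
delegations in liquid democracy in a social network. In: SAGT (2019). arXiv:1904.05775

\bibitem{FNS07} Feder, T., Nazerzadeh, H., Saberi, A.: Approximating Nash equilibria using
small-support strategies. In: ACM EC (2007)

\bibitem{KM26} Kanellopoulos, P., Melissourgos, T.: Tight inapproximability for generalized
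circuits. arXiv:2610.26772

\bibitem{NSV21} Noel, J.A., Suzuki, M., Vetta, A.: Pirates in Wonderland: liquid democracy has
bicriteria guarantees. In: SAGT (2021). arXiv:2105.05142

\bibitem{PP23} Papadimitriou, C., Peng, B.: Public goods games in directed networks. Games and
Economic Behavior 139, 161--179 (2023)

\bibitem{Rub18} Rubinstein, A.: Inapproximability of Nash equilibrium. SIAM Journal on Computing
47(3), 917--959 (2018)

\end{thebibliography}

\end{document}
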